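# The Best Conjugate Gradient Iterate Is Optimal in Energy up to a Logarithm for Symmetric Indefinite Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we determine, up to an absolute constant, how much of the optimality of the Conjugate Gradient (CG) method survives when the matrix $A$ is symmetric but indefinite. For positive definite $A$, each CG iterate is the best approximation from its Krylov subspace in the energy norm [6]. For indefinite $A$, an iterate need not even exist. Chandra, Eisenstat, and Schultz [2], building on Luenberger [10], therefore developed the Modified Conjugate Residual (MCR) method which, like MINRES [11], minimizes the residual instead. The price is that its error in the energy norm $\|v\|_E=(v,|A|v)^{1/2}$ can exceed the best possible by a factor of order $\sqrt\kappa$, where $\kappa$ is the condition number.

We show that, in exact arithmetic, the best of the CG iterates up to step $k$ is within a factor $255\,\omega(A)$ of the best approximation from the $k$th Krylov subspace in this norm. Here $\omega(A)$ is the length of the longest list of eigenvalues that alternate in sign and at least double in modulus. It never exceeds $1+\log_2\kappa$, however many steps are taken and however many eigenvalues are negative. Conversely, *every* non-singular symmetric $A$ has a right-hand side and a step for which the factor is at least $\omega(A)/13$. The theorem does not say which iterate is best, and we have not tried to make the constants small.

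The closest earlier result is that of Chen and Meurant [3]: the smallest CG residual up to step $k$ is at most $\sqrt{k+1}$ times the minimal residual. In the energy norm this gives the factor $\sqrt{(k+1)\kappa}$. Other bounds valid at some of the steps are due to Greenbaum, Druskin, and Knizhnerman [5] and to Knizhnerman [9]. Amsel et al. [1] observed that Lanczos approximations track the optimal error even when the function approximated has poles between the eigenvalues, and asked for an explanation. Our result concerns the function $1/\lambda$.

Section 2 describes the CG iterates and their relation to MCR. In section 3 we state the main theorem and prove the upper bound, and in section 4 we prove the lower bound. In section 5 we reduce the choice of an iterate to logarithmically many computable candidates. Finally, in section 6 we treat the forced vibration problems of [2], where for most frequencies the factor is logarithmic in the frequency, with a bound independent of the mesh-width.

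## 2. The Conjugate Gradient Iterates

Consider the system

$$Ax=f \tag{2.1}$$

with $A$ real, symmetric and non-singular. We write $\|\cdot\|$ for the Euclidean norm and $|A|=(A^2)^{1/2}$. All arithmetic is exact. Given $x_0$, let $r_0=f-Ax_0\neq0$, let $K_j$ be the span of $r_0,\dots,A^{j-1}r_0$, and put

$$\varepsilon_k=\min_{z\in x_0+K_k}\|x-z\|_E . \tag{2.2}$$

The CG iterate $\hat x_j$ is the point of $x_0+K_j$ whose residual is orthogonal to $K_j$. Thus $\hat x_0=x_0$. If there is no such point, we set $\|x-\hat x_j\|_E=\infty$.

These points can be read off from MCR (cf. [4, 11]). That method takes steps $x_{j+1}=x_j+a_jp_j$ with $a_j=(r_j,Ap_j)/(Ap_j,Ap_j)$, where both the residual $r_j$ and $Ap_j$ are orthogonal to $AK_j$. The residuals of points of $x_0+K_{j+1}$ that are orthogonal to $AK_j$ are therefore the vectors $r_j-cAp_j$. Since $r_j$ and $AK_j$ span $K_{j+1}$, we have for $r_j\ne0$

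$$\hat x_{j+1}=x_j+\frac{(r_j,r_j)}{(r_j,Ap_j)}\,p_j . \tag{2.3}$$

Thus $\hat x_{j+1}$ is missing exactly when $a_j=0$, and MCR continues past such a step.

Let $n$ be the largest dimension of the subspaces $K_j$. Since $\hat x_n=x$, only steps $k<n$ are of interest. Choose orthonormal vectors $v_j=P_j(A)r_0$, $0\le j<n$, where $P_j$ is a polynomial of degree $j$. We work in the invariant subspace $K_n$ with this basis. Let $G$ be the matrix of $A^{-1}$, and define vectors $u$ and $t$ by

$$u_j=P_j(0),\qquad t=Gr_0 .$$

The following facts are classical.

**Lemma 2.1:** Let $j,k<n$.

(a) The residuals $s=f-Az$, $z\in x_0+K_k$, are exactly the vectors in the span of $v_0,\dots,v_k$ with $(u,s)=1$. Moreover $\|x-z\|_E^2=(s,|G|s)$.

(b) $\hat x_j$ exists if and only if $u_j\ne0$, and its residual is then $v_j/u_j$.

(c) $G_{lj}=u_lt_j$ for $l\le j$. In particular $u_j$ and $t_j$ are never both zero.

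*Proof:* The residuals are the vectors $P(A)r_0$ with $\deg P\le k$ and $P(0)=1$. Writing $P=\sum s_jP_j$ gives (a), and (b) follows. The vector $Gv_l-u_lt=(P_l(A)-P_l(0))A^{-1}r_0$ lies in $K_l$, so it is orthogonal to $v_j$ for $j\ge l$. This gives the formula in (c). If $u_j=t_j=0$, then column $j$ of $G$ vanishes, which is impossible. ∎

## 3. Error Bounds

Let $\Gamma(A)$ be the smallest number such that

$$\min_{0\le j\le k}\|x-\hat x_j\|_E\le\Gamma(A)\,\varepsilon_k\quad\text{for all } f,\ x_0,\ k. \tag{3.1}$$

Define the *alternation number* $\omega=\omega(A)$ to be the greatest length of a list $\lambda_1,\lambda_2,\dots$ of eigenvalues of $A$ with $\lambda_{l+1}/\lambda_l\le-2$ for each $l$. For a definite matrix, $\Gamma=\omega=1$. Our main result is the following.

**Theorem 3.1:** For every real non-singular symmetric matrix $A$,

$$\frac{\omega(A)}{13}\le\Gamma(A)\le255\,\omega(A).$$

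Suppose that $A$ has negative eigenvalues, and let $\kappa_-$ be the ratio of the largest to the smallest of their moduli. A list of length $\omega$ has at least $(\omega-1)/2$ negative members, each at least four times the preceding one in modulus. Hence

$$\omega\le1+\log_2\kappa\qquad\text{and}\qquad\omega\le3+\log_2\kappa_- . \tag{3.2}$$

The second bound requires nothing of the positive eigenvalues. The first is attained by $\operatorname{diag}(1,-2,4,\dots)$, which gives:

**Corollary 3.2:** The supremum of $\Gamma(A)$ over symmetric matrices of all orders with condition number at most $\kappa$ lies between $(\log_2\kappa)/13$ and $255(1+\log_2\kappa)$.

The rest of this section proves the upper bound. We average the squared CG errors over a window of steps ending at $k$, and estimate the average through the resolvent on the imaginary axis. The spectrum enters only through the next lemma. It is used twice, each time at the cost of a factor $\omega$ in the squared error.

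**Lemma 3.3:** For each $y_0>0$ there is a non-negative measure $\chi$ on $(0,y_0]$, of total mass at most $6\omega$, with the following property. If numbers $c_\lambda\ge0$ are attached to the eigenvalues of $A$, and

$$\psi(y)=\sum_\lambda c_\lambda\frac{|\lambda|}{\lambda-iy},$$

then for every real $\zeta$,

$$\sum_{|\lambda|<y_0}c_\lambda\le\int|\psi(y)-\zeta|\,d\chi(y).$$

*Proof:* We have $\operatorname{Im}\psi(y)=\sum c_\lambda|\lambda|y/(\lambda^2+y^2)$, so that

$$\sum_{y\le|\lambda|<2y}c_\lambda\le\tfrac52\operatorname{Im}\psi(y)\le\tfrac52|\psi(y)-\zeta|. \tag{3.3}$$

Put $F(y)=\sum_{|\lambda|\ge y}c_\lambda\operatorname{sgn}\lambda$. Then

$$|F(y)-\operatorname{Re}\psi(y)|\le\sum c_\lambda\frac{\min(\lambda^2,y^2)}{\lambda^2+y^2}\le\operatorname{Im}\psi(y),$$

whence $|F(y)-\zeta|\le\sqrt2\,|\psi(y)-\zeta|$. If all eigenvalues with $y\le|\lambda|<y'$ have the same sign, it follows that

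$$\sum_{y\le|\lambda|<y'}c_\lambda=|F(y)-F(y')|\le\sqrt2\,|\psi(y)-\zeta|+\sqrt2\,|\psi(y')-\zeta|. \tag{3.4}$$

Let $\lambda_1$ be an eigenvalue of least modulus. Given $\lambda_l$, let $\lambda_{l+1}$ be the eigenvalue of least modulus with $\lambda_{l+1}/\lambda_l\le-2$. If there is none, put $|\lambda_{l+1}|=\infty$ and stop. At most $\omega$ eigenvalues are selected, and every eigenvalue with $2|\lambda_l|\le|\lambda|<|\lambda_{l+1}|$ has the sign of $\lambda_l$.

For each $l$ with $|\lambda_l|<y_0$, apply (3.3) to $[|\lambda_l|,2|\lambda_l|)$, and apply (3.4) to $[2|\lambda_l|,\min(|\lambda_{l+1}|,y_0))$ if this interval is non-empty. These intervals cover all moduli below $y_0$. The points used lie in $(0,y_0]$ and do not depend on $c_\lambda$ or $\zeta$. Their coefficients, which define $\chi$, sum to at most $(\frac52+2\sqrt2)\omega<6\omega$. ∎

For a real symmetric matrix $B$, real vectors $w,w'$, and $y\ge0$, we write

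$$R_B=(I-iyB)^{-1},\qquad B[w,w']=iy\,w^TR_Bw',$$

suppressing the dependence on $y$. Diagonalizing $B$ shows that $R_B^T=R_B$, that $\|R_B\|\le1$, that $2R_B-I$ is unitary, and that

$$\operatorname{Im}B[w,w]=y\|R_Bw\|^2. \tag{3.5}$$

Fix $k<n$, so that $\varepsilon_k>0$. Let

$$g=\sum_{l\le k}u_lv_l,\qquad q=\sum_{l>k}t_lv_l,\qquad d_j=\sum_{j<l\le k}(u_jt_l-t_ju_l)v_l .$$

By Lemma 2.1(c),

$$Gv_j=t_jg+u_jq+d_j\quad(j\le k),\qquad G=\begin{bmatrix}L&gq^T\\ qg^T&M\end{bmatrix}, \tag{3.6}$$

where $L$ is the block with indices $0,\dots,k$, and $g,q$ are identified with their restrictions to the two blocks. We introduce the Weyl functions of the blocks,

$$\alpha(y)=L[g,g],\qquad\beta(y)=M[q,q].$$

If $k=n-1$, the second block is absent, and $q$ and $\beta$ are zero.

We now choose the window. For $0\le\tau\le k+1$, give the steps $j=0,\dots,k$ the weights

$$\theta_j(\tau)=\min\{1,\max\{0,\,j+1-\tau\}\},$$

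and put $U(\tau)=\sum\theta_j(\tau)u_j^2$ and $T(\tau)=\sum\theta_j(\tau)t_j^2$. These functions are continuous and non-increasing, and they vanish at $k+1$. If $\theta_j>0$, then $\theta_l=1$ for $j<l\le k$. Lagrange's identity therefore gives

$$\sum_j\theta_j\|d_j\|^2=\sum_{j<l\le k}\theta_j\theta_l(u_jt_l-t_ju_l)^2\le UT. \tag{3.7}$$

Set

$$\rho=600\,\omega\,\varepsilon_k^2 .$$

Let $\tau_*$ be the least $\tau\in[0,k]$ with $T(\tau)\le\rho^2U(\tau)$, and put

$$W=U(\tau_*),\qquad Y=1/(\rho W).$$

Here $W>0$, since $\theta_k(\tau_*)=1$ and $u_k,t_k$ are not both zero. If there is no such $\tau$, we put $Y=\infty$. Lemma 3.5 will exclude this case.

The next proof adapts the method of Jitomirskaya and Last [8] for estimating a Weyl function by the norms of two solutions on a window of fractional length.

**Lemma 3.4:** $|\alpha(y)|\le6/\rho$ for all finite $y$ with $0<y\le Y$.

*Proof:* Since $|\alpha|\le y\|g\|^2=yU(0)$, we may assume that $yU(0)>1/\rho$. Let $\tau_1>0$ be the least number with $yU(\tau_1)=1/\rho$.

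We claim that $T(\tau_1)\ge\rho^2U(\tau_1)$. If $Y<\infty$, then $yU(\tau_*)\le1/\rho$, so $\tau_1\le\tau_*$. The claim then follows from the minimality of $\tau_*$ and continuity. If $Y=\infty$, then $T\ge\rho^2U$ on $[0,k]$. The same holds on $[k,k+1]$, where both functions are proportional to $k+1-\tau$.

Thus $y^2U(\tau_1)T(\tau_1)\ge1$, and there is a $\tau\ge\tau_1$ at which

$$y^2UT=1,\qquad yU\le1/\rho .$$

Let $\phi=R_Lg$. By (3.5), $y\|\phi\|^2\le|\alpha|$. By (3.6), the equation $\phi=g+iyL\phi$ reads

$$\phi_j=u_j+\alpha t_j+iy\,d_j^T\phi,\qquad0\le j\le k.$$

Taking norms with the weights $\theta_j(\tau)$ and using (3.7), we obtain

$$|\alpha|\sqrt T\le\sqrt U+\|\phi\|+y\sqrt{UT}\,\|\phi\|\le\sqrt U+2\sqrt{|\alpha|/y}.$$

Multiplication by $y\sqrt U$ gives $|\alpha|\le yU+2\sqrt{yU|\alpha|}$. Hence $|\alpha|\le(1+\sqrt2)^2yU\le6/\rho$. ∎

The best approximation is used only in the following lemma, where it controls the part of $G$ beyond step $k$.

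**Lemma 3.5:** $Y$ is finite, and for $0<y\le Y$,

$$|G[g,g]|\le7/\rho,\qquad|G[g,q]|\le1/6,\qquad|G[q,q]|\le\rho/36. \tag{3.8}$$

*Proof:* Partition vectors as in (3.6). The equation $w=R_Gc$ is equivalent to

$$w'=R_L\big(c'+iy(q^Tw'')g\big),\qquad w''=R_M\big(c''+iy(g^Tw')q\big). \tag{3.9}$$

Taking $c=g$ and $c=q$ gives

$$G[g,g]=\alpha(1+G[g,q]),\qquad G[g,q]=\beta\,G[g,g],\qquad G[q,q]=\beta(1+G[g,q]).$$

For $\alpha\beta\ne1$ these three quantities are therefore $\alpha$, $\alpha\beta$ and $\beta$, each divided by $1-\alpha\beta$. By Lemma 3.4, (3.8) holds at every $y\le Y$ at which $|\beta(y)|\le\rho/42$.

Suppose that $|\beta|\le\rho/42$ on $[0,y_0]$ for some finite $y_0\le Y$. This is so for small $y_0$, since $\beta(0)=0$. We shall show that the inequality is then strict on $[0,y_0]$.

Let $g_\lambda$ be the length of the projection of $g$ on the eigenspace of $A$ belonging to $\lambda$. Apply Lemma 3.3 with $c_\lambda=|\lambda|g_\lambda^2$ and $\zeta=\psi(0)$, for which $\psi(y)-\zeta=G[g,g]$. We obtain

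$$\begin{aligned}\int_0^{y_0}\|R_Gg\|^2dy&=\sum_\lambda c_\lambda\arctan\frac{y_0}{|\lambda|}\le\frac\pi2\sum_{|\lambda|<y_0}c_\lambda+2\operatorname{Im}\psi(y_0)\\&\le(3\pi\omega+2)\frac7\rho\le\frac{84\,\omega}\rho.\end{aligned} \tag{3.10}$$

Let $s$ be the residual of the minimizer in (2.2), and put $w=R_Gs$ and $b(y)=g^Tw$. Lemma 2.1(a) gives $s''=0$, $b(0)=1$, and

$$\int_0^\infty\|Gw\|^2dy=\int_0^\infty\|(A-iyI)^{-1}s\|^2dy=\frac\pi2\varepsilon_k^2. \tag{3.11}$$

Now $db/dy=i(R_Gg)^TGw$. By (3.10), (3.11) and the Schwarz inequality,

$$|b(y)-1|^2\le\frac{42\pi\omega\varepsilon_k^2}\rho<\frac14,\qquad0\le y\le y_0. \tag{3.12}$$

Since $iyGw=w-s$, the second equation of (3.9) shows that the second block of $Gw$ is $b\,R_Mq$. Therefore

$$|d\beta/dy|=|q^TR_M^2q|\le\|R_Mq\|^2\le4\|Gw\|^2\quad\text{on }(0,y_0].$$

By (3.11), $|\beta|\le2\pi\varepsilon_k^2<\rho/42$ on this interval, as required.

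By continuity, $|\beta|\le\rho/42$ for all finite $y\le Y$, and so (3.8) and (3.12) hold for all such $y$. But $G$ is non-singular, so $b(y)\to0$ as $y\to\infty$. This contradicts (3.12) unless $Y$ is finite. ∎

For the rest of the section, $\theta_j$ and $T$ denote the values at $\tau_*$. Thus $T\le\rho^2W$, and $\sum\theta_j|u_jt_j|\le\rho W$ by the Schwarz inequality. Let $\Phi_j(y)=v_j^T(A-iyI)^{-1}v_j$.

**Lemma 3.6:** For every $y>0$, $\ \sum_{j\le k}\theta_j|\Phi_j(y)|\le18\rho W$.

*Proof:* The $\Phi_j$ are the diagonal entries of

$$GR_G=G+iy\,GR_GG=(R_G-I)/(iy). \tag{3.13}$$

First let $y\le Y$, and put $w_j=t_jg+u_jq$. By (3.6) and (3.13),

$$\Phi_j=u_jt_j+G[w_j+d_j,\,w_j+d_j].$$

We have $|G[d_j,d_j]|\le y\|d_j\|^2$. By (3.5) we also have $|G[w_j,d_j]|^2\le|G[w_j,w_j]|\;y\|d_j\|^2$. Hence

$$|\Phi_j|\le|u_jt_j|+2|G[w_j,w_j]|+2y\|d_j\|^2 .$$

By (3.8),

$$\sum\theta_j|G[w_j,w_j]|\le\frac{7T}\rho+\frac{\rho W}3+\frac{\rho W}{36}\le\frac{15}2\rho W .$$

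By (3.7), $y\sum\theta_j\|d_j\|^2\le YWT\le\rho W$. The total is at most $(1+15+2)\rho W$.

Now let $y>Y$, so that $1/y<\rho W$. For a set $Z$ of consecutive indices, let $u_Z$, $t_Z$, $G_Z$ be the corresponding subvectors and principal submatrix. Form $G'$ from $G$ by replacing with zero the entries that couple $Z$ to its complement. By Lemma 2.1(c), each row of the block with columns in $Z$ and rows outside $Z$ is a multiple of $u_Z^T$ or $t_Z^T$. Hence $G-G'$ has rank at most 4, and so has $R_G-R_{G'}$.

The matrix $R_G-R_{G'}$ is half the difference of two unitary matrices, so its norm is at most 1. By (3.13), $GR_G-G'R_{G'}$ has trace norm at most $4/y$, which bounds the sum of the moduli of its diagonal entries. Applying the first identity in (3.13) to $G_Z$, whose squared Frobenius norm is at most $2\|u_Z\|^2\|t_Z\|^2$, we obtain

$$\sum_{j\in Z}|\Phi_j|\le\frac4y+\sum_{j\in Z}|u_jt_j|+2y\|u_Z\|^2\|t_Z\|^2. \tag{3.14}$$

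Go through the indices with $\theta_j=1$ in order, and close a group as soon as its sum of $u_j^2$ exceeds $1/(\rho y)$. Counting a possibly unfinished last group, there are at most $1+\rho yW\le2\rho yW$ groups. Removing the last index of a group leaves a set $Z$, possibly empty, with $\|u_Z\|^2\le1/(\rho y)$. Apply (3.14) to these sets. For the removed indices, and for the at most one index with $0<\theta_j<1$, use $|\Phi_j|\le1/y$. This gives

$$\sum\theta_j|\Phi_j|\le\frac1y+2\rho yW\cdot\frac5y+\rho W+\frac{2T}\rho\le14\rho W.\qquad∎$$

*Proof of the upper bound in Theorem 3.1:* Apply Lemma 3.3 with $y_0>\|A\|$, $\zeta=0$, and $c_\lambda=(v_j)_\lambda^2/|\lambda|$. Then $\psi=\Phi_j$ and $\sum c_\lambda=(v_j,|G|v_j)$. The measure $\chi$ is the same for every $j$, so Lemma 3.6 yields

$$\sum_{j\le k}\theta_j(v_j,|G|v_j)\le6\omega\cdot18\rho W=64800\,\omega^2\varepsilon_k^2\,W. \tag{3.15}$$

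By Lemma 2.1, the left side is at least

$$\sum_{j\le k,\ u_j\ne0}\theta_ju_j^2\,\|x-\hat x_j\|_E^2 .$$

The weights $\theta_ju_j^2$ sum to $W$, and $64800<255^2$. Hence some $\hat x_j$ with $j\le k$ has error at most $255\,\omega\,\varepsilon_k$. ∎

## 4. The Lower Bound

In this section we construct a bad right-hand side for any given matrix. We use Ostrowski's theorem [7, Theorem 4.5.9]: if $D$ is symmetric and $S$ is non-singular, then the $j$th smallest eigenvalue of $SDS^T$ equals the $j$th smallest eigenvalue of $D$ times a number between the extreme eigenvalues of $SS^T$.

**Theorem 4.1:** Let $A$ be non-singular and symmetric, let $n=\lceil\omega(A)/7\rceil$, and let $x_0=0$. There is an $f$ for which $\hat x_0,\dots,\hat x_{n-1}$ all exist and

$$\min_{j\le n-1}\|x-\hat x_j\|_E\ge\frac{9n}{16}\,\varepsilon_{n-1}>0 .$$

*Proof:* Taking every seventh member of a longest list gives eigenvalues $\mu_0,\dots,\mu_{n-1}$ with $\mu_{l+1}/\mu_l\le-128$. Changing the sign of (2.1) if necessary, we may assume that $\mu_0>0$. Any symmetric $n\times n$ matrix $J$ with these eigenvalues is orthogonally similar to the restriction of $A$ to an invariant subspace. It therefore suffices to construct an example for one such $J$.

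For $\xi\in[\frac12,2]^n$ let

$$D=\operatorname{diag}(\xi_l/\mu_l),\qquad t_l=\big(|D_{ll}|/(2l+1)\big)^{1/2},\qquad0\le l<n .$$

Then $t_{l+1}/t_l\le(4/128)^{1/2}<\frac14$. Let $S$ be lower triangular with $S_{jl}=t_j/t_l$ for $j\ge l$. Its inverse is unit lower bidiagonal, with subdiagonal entries $-t_{l+1}/t_l$. Thus $\|S^{-1}-I\|\le\frac14$, and the singular values of $S$ lie in $[\frac34,\frac43]$.

Put $G=SDS^T$. By Ostrowski's theorem its eigenvalues are $\vartheta_l(\xi)\,\xi_l/\mu_l$, with $\vartheta_l\in[\frac9{16},\frac{16}9]$. The ordering of the $D_{ll}$ does not depend on $\xi$, so the $\vartheta_l$ are continuous. By Brouwer's theorem the map $\xi\mapsto(1/\vartheta_l(\xi))_l$ has a fixed point, which we now take for $\xi$. Then $J=G^{-1}=S^{-T}D^{-1}S^{-1}$ has the eigenvalues $\mu_l$, and it is tridiagonal with non-zero off-diagonal entries.

Let $v_j$ be the coordinate vectors and take $f=v_0/t_0$. The $v_j$ then form a basis of the kind used in section 2. For $j\le j'$,

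$$G_{jj'}=t_jt_{j'}\sum_{l\le j}(-1)^l(2l+1)=(-1)^j(j+1)\,t_jt_{j'} .$$

Hence $Gf=t$, and Lemma 2.1(c) gives

$$u_j=t_j\sum_{l\le j}(-1)^l(2l+1)=(-1)^j(j+1)t_j\ne0. \tag{4.1}$$

We compare $|G|$ with $|D|$ by the standard interpolation argument for the Heinz inequality. For any symmetric $B$, diagonalization shows that

$$(s,|B|s)=\frac2\pi\int_0^\infty\min_{s=a+b}\big(y^{-2}\|a\|^2+\|Bb\|^2\big)\,dy .$$

Apply this to $(G,s)$ and to $(D,S^Ts)$. The quantities $\|a\|^2$ and $\|Gb\|^2$ are within a factor $16/9$ of $\|S^Ta\|^2$ and $\|DS^Tb\|^2$ respectively. Therefore

$$\tfrac9{16}H(s)\le(s,|G|s)\le\tfrac{16}9H(s), \tag{4.2}$$

where

$$H(s)=(S^Ts,|D|S^Ts)=\sum_{l<n}(2l+1)\Big(\sum_{j\ge l}t_js_j\Big)^2 .$$

For the residual $v_j/u_j$ of $\hat x_j$ we find $H=(j+1)^{-2}\sum_{l\le j}(2l+1)=1$.

On the other hand, define $s$ by $\sum_{j\ge l}t_js_j=(-1)^l/n^2$ for $0\le l<n$. Then $H(s)=1/n^2$, and (4.1) gives $(u,s)=\sum_{l<n}(2l+1)/n^2=1$. By Lemma 2.1 and (4.2), each $\hat x_j$ with $j<n$ has error at least $3/4$, whereas $0<\varepsilon_{n-1}\le4/(3n)$. ∎

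Since $9/112>1/13$, this completes the proof of Theorem 3.1.

## 5. Choosing an Iterate - Computational Aspects

In this section we show that the $k+1$ candidates in (3.1) can be replaced by a list whose length does not depend on $k$.

By Lemma 2.1(a), the MCR residual at step $k<n$ is $r_k=g/\|g\|^2$. Hence $u_0^2=\|r_0\|^{-2}$ and $u_j^2=\|r_j\|^{-2}-\|r_{j-1}\|^{-2}$ are known during the iteration. For $p=0,1,\dots$, choose $\tau$ with $U(\tau)=2^{-p}U(0)$ and form

$$z_p=\frac1{U(\tau)}\sum_{j\le k,\ u_j\ne0}\theta_j(\tau)\,u_j^2\,\hat x_j . \tag{5.1}$$

Thus $z_p$ averages the most recent iterates that together carry the fraction $2^{-p}$ of the weight. For $p=0$ this is the known representation of $x_k$ by residual smoothing [12].

**Theorem 5.1:** If $r_k\ne0$, then $\|x-z_p\|_E\le360\,\omega\,\varepsilon_k$ for some $p\le17+\log_2(\omega^2\kappa)$.

*Proof:* Take the least $p$ with $2^{-p}U(0)\le W$. Then $U(\tau)>W/2$, and $\theta_j(\tau)u_j^2\le\theta_j(\tau_*)u_j^2$ for all $j$. Convexity and (3.15) give

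$$\|x-z_p\|_E^2\le2\cdot64800\,\omega^2\varepsilon_k^2=(360\,\omega\,\varepsilon_k)^2 .$$

The term $j=k$ in (3.15) is at least $1/\|A\|$. Also $\varepsilon_k^2\le\|A^{-1}\|\,\|r_k\|^2=\|A^{-1}\|/U(0)$. Hence $U(0)/W\le64800\,\omega^2\kappa$, and $2^p<2U(0)/W<2^{17}\omega^2\kappa$. ∎

Two examples, both with $x_0=0$, $k=1$ and $\omega=1$, show what cannot be expected.

First, the MCR iterates cannot replace the CG iterates in (3.1). Let $A=\operatorname{diag}(\delta,1)$ and $f=(\delta,\delta^2)^T$, with $0<\delta<1$. Then $x_1=(1+\delta)f/(2\delta)$. Both $x_0$ and $x_1$ have squared error at least $\delta(1-\delta)^2/4$, while that of $f/\delta$ is $\delta^2(1-\delta)^2$. The factor lost is at least $\sqrt\kappa/2$.

Second, no rule that sees only $f$ and $Af$ and returns a single vector $z$ has a factor bounded in terms of $\omega$. Let

$$A=\begin{bmatrix}\delta^4&\delta^3\\ \delta^3&c\end{bmatrix},\qquad f=\begin{bmatrix}1\\0\end{bmatrix},\qquad c\in\{0,1\},\quad\delta\to0 .$$

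The vector $Af$ does not depend on $c$. For $c=0$ the eigenvalues are asymptotic to $\pm\delta^3$, the solution is $(0,\delta^{-3})^T$, and $\varepsilon_1^2=O(\delta^{-3})$. For $c=1$ the eigenvalues are asymptotic to $\delta^4$ and $1$, the first component of $x$ exceeds $\delta^{-4}$, and the point $f/\delta^4$ shows that $\varepsilon_1^2=O(\delta^{-2})$. If the first component of $z$ is at least $\delta^{-4}/2$, a factor of order at least $1/\delta$ is lost for $c=0$. Otherwise such a factor is lost for $c=1$.

## 6. The Model Problems

We now apply Theorem 3.1 to the forced vibration problem studied in [2],

$$-\Delta w-\sigma w=F\ \text{ in }(0,1)^d,\qquad w=0\ \text{ on the boundary}, \tag{6.1}$$

where $d=2$ or $3$ and $\sigma>0$. The five-point or seven-point approximation with mesh-width $h\le\frac12$ gives $A=h^2(-\Delta_h-\sigma I)$. The eigenvalues of $-\Delta_h$ are

$$\nu_{l_1}^2+\dots+\nu_{l_d}^2,\qquad\nu_l=\frac2h\sin\frac{l\pi h}2,\quad1\le l<1/h .$$

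For fixed $\sigma$, the factor $\sqrt\kappa$ grows at least like $1/h$. The factor $\Gamma$ behaves as follows.

**Theorem 6.1:** Let $A$ be the matrix of a model problem, and suppose that it is non-singular.

(a) If $-\Delta_h$ has an eigenvalue below $\sigma$, and $\gamma$ is the distance from $\sigma$ to the nearest such eigenvalue, then

$$\Gamma(A)\le255\big(3+\log_2(\sigma/\gamma)\big).$$

(b) Fix $h$, $\sigma_0\ge2$ and $0<\eta<1$. For all $\sigma\in[\sigma_0,2\sigma_0]$ outside a set of measure at most $\eta\sigma_0$, which depends on $h$,

$$\Gamma(A)\le255\Big(3+\frac d2\log_2\sigma+\log_2\frac1\eta\Big).$$

(c) If $\sigma h^2\le1$, then

$$\Gamma(A)\ge\frac1{13}\Big(\frac14\log_2\sigma-3\Big).$$

*Proof:* The negative eigenvalues of $A$ lie in $[-\sigma h^2,-\gamma h^2]$, so (a) follows from (3.2).

Since $\nu_l\ge2l$, at most $Q=(\sigma_0/2)^{d/2}$ eigenvalues $\mu$ of $-\Delta_h$ satisfy $\mu\le2\sigma_0$. Exclude the corresponding intervals $[\mu,\mu+\eta\sigma_0/Q]$. For each remaining $\sigma$, either $A$ is definite or $\sigma/\gamma\le2Q/\eta\le\sigma^{d/2}/\eta$. This proves (b).

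In (c) we may assume that $\sqrt\sigma\ge36$, since otherwise the bound is negative. The numbers $(\nu_l^2+(d-1)\nu_1^2)^{1/2}$ increase in steps of at most $\pi$. They begin below $\pi\sqrt3$ and end at or above $\sqrt2/h\ge\sqrt{2\sigma}$. Because $9/(2\sqrt2)>\pi$, every subinterval of $[\sigma/2,2\sigma]$ of length $\ell=9\sqrt\sigma$ contains an eigenvalue of $-\Delta_h$.

For each $j\ge0$ with $4^j\le\sqrt\sigma/36$ we can therefore choose an eigenvalue $\mu_j$ with

$$4^j\ell\le(-1)^j(\mu_j-\sigma)\le2\cdot4^j\ell .$$

The corresponding eigenvalues of $A$ alternate in sign and at least double in modulus. Hence $\omega\ge\log_4(\sqrt\sigma/36)\ge\frac14\log_2\sigma-3$, and Theorem 3.1 gives (c). ∎

Thus, on meshes with $\sigma h^2\le1$, the exact order of $\Gamma$ is $\log\sigma$ for most large $\sigma$. The proof of (a) uses only that $-\Delta_h$ is symmetric and positive semi-definite. It therefore holds for any such difference operator, including those with variable coefficients or on other domains.
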